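# The Price of Truthfulness in Approximate Byzantine Fault-Tolerant Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed optimization with $n$ agents, of whom up to $f$ are Byzantine and the rest are self-interested. Liu, Gupta and Vaidya showed that, under $(2f,\epsilon)$-redundancy, the minimum point of the non-faulty costs can be found to within $2\epsilon$, provided that the non-faulty agents report honestly. When $\epsilon=0$ these agents have no reason to lie, but when $\epsilon>0$ they do. We ask how much accuracy is lost if a deterministic server must use payments to make honesty their best choice.

Let $\kappa$ be the ratio of the smoothness and strong convexity coefficients. In every dimension $d\ge2$, a finite error is achievable if $f\kappa<n-f$, and is not achievable if $(f-1)\kappa\ge n-f$. For fixed $\kappa>1$ and $f/n\to0$, the optimal error is $(1+o(1))f\kappa\epsilon$. In dimension one, truthfulness costs nothing: error $\epsilon$ is achievable for every $f<n/2$.

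## 1 Introduction

In multi-agent optimization, a server chooses a point $x\in\mathbb R^d$, such as a meeting place, on behalf of $n$ agents. Agent $i$ privately knows the cost $Q_i(x)$ that it would incur, and the server wants the total cost to be small.

Two kinds of agents may mislead the server. A *Byzantine* agent reports anything, whatever the consequences for itself. A *self-interested* agent lies when lying lowers its own cost. Redundancy in the costs protects against the first kind [1, 2]. Vickrey–Clarke–Groves (VCG) payments protect against the second [6, 7]. This paper determines what it costs to protect against both.

### 1.1 Background: Approximate Fault-Tolerance

Throughout, $1\le f<n/2$. A *cost* is a convex differentiable function on $\mathbb R^d$ that tends to $+\infty$ at infinity. Each agent sends one cost to a trusted server, and all do so simultaneously. A missing or malformed report is replaced by $\|x\|^2$. The reports form a *profile* $Q=(Q_1,\dots,Q_n)$, and we write $Q_S=\sum_{i\in S}Q_i$. Fix $\mu\ge\gamma>0$ and $\epsilon\ge0$, and let $\kappa=\mu/\gamma$.

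**Definition 1 (admissible set).** A set $H$ of $n-f$ agents is *admissible* in a profile if the following hold.

- **(A1)** $\nabla Q_i$ is $\mu$-Lipschitz for each $i\in H$.
- **(A2)** $Q_H/(n-f)$ is $\gamma$-strongly convex. Its minimum point is denoted by $x_H$.
- **(A3)** For each $T\subset H$ with $|T|=n-2f$, every minimum point of $Q_T$ is within $\epsilon$ of $x_H$.

Conditions (A1) and (A2) are Assumptions 2 and 3 of Liu, Gupta and Vaidya [1], imposed here on all of $\mathbb R^d$. Condition (A3) is their $(2f,\epsilon)$-redundancy for the costs in $H$. Thus an admissible set is one that could consist of non-faulty agents. The server has no prior bound on $\|x_H\|$.

**Definition 2 (resilience).** An output rule $X$ is *$(f,r)$-resilient* if $\|X(Q)-x_H\|\le r$ whenever $H$ is admissible in $Q$.

The exhaustive algorithm of [1, Theorem 2] has $r=2\epsilon$ for every $f<n/2$, and does not need to know $\epsilon$. For gradient descent with comparative gradient elimination (CGE), [1, Theorem 4] gives the asymptotic error
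$$
\frac{4f\kappa\,\epsilon}{1-(1+2\kappa)f/n},\qquad\text{provided that}\quad \frac fn<\frac1{1+2\kappa}. \tag{1}
$$

### 1.2 Truthful Resilience

A *mechanism* consists of a deterministic output rule $X$ and real payments $p_i(Q)$ from the agents to the server. It may depend on $n,f,\mu,\gamma$ and $\epsilon$. We assume no continuity, measurability or symmetry.

**Definition 3 (truthfulness).** A mechanism is *truthful* if, whenever $i$ belongs to a set admissible in $Q$,
$$
Q_i(X(Q))+p_i(Q)\le Q_i(X(Q_i',Q_{-i}))+p_i(Q_i',Q_{-i})\quad\text{for every cost }Q_i'.
$$

In words, a non-faulty agent cannot gain by lying when the other non-faulty agents are honest, whatever the faulty agents report. Nothing is required for an agent that belongs to no admissible set.

The incentive problem arises only when redundancy is approximate. If $\epsilon=0$, then $x_H$ minimizes every non-faulty cost (see Lemma 1), so every exact algorithm is truthful without payments. From now on, $\epsilon>0$.

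### 1.3 Summary of Our Contributions

In the **first part** (Section 3), we determine when truthful resilience is possible.

- If $d\ge2$ and $(f-1)\kappa\ge n-f$, no truthful mechanism has finite error.
- If $\beta:=f\kappa/(n-f)<1$, a truthful mechanism has error $f\kappa\epsilon/(1-\beta)$.

For given $n$ and $\kappa$, these results leave at most one value of $f$ undecided.

In the **second part** (Sections 4 and 5), we study the optimal error.

- If $d\ge2$, $n>3f$ and $\kappa>\frac{n-f}{n-f-1}$, every truthful mechanism has error at least $\left(1-\frac1{n-f}\right)f\kappa\epsilon$.
- If $d=1$, a truthful mechanism has error $\epsilon$ for all $f<n/2$.

The guarantee (1) has two limitations: its error is of order $f\kappa\epsilon$, and it needs $f/n=O(1/\kappa)$. Without incentives, the exhaustive algorithm removes both. With incentives, both are unavoidable in dimension two or more.

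## 2 Other Related Work

### 2.1 Faults and Incentives

Redundancy has been extended to slow agents and stochastic gradients [3], and tight error bounds are known under gradient dissimilarity [5]. These works assume obedient non-faulty agents. Truthful implementation of distributed optimization algorithms is studied, for example, in [8].

Requiring incentives to survive faulty participants goes back to Eliaz [9] and to [10, 11]. Definition 3 adapts that idea to redundancy. Among robust aggregation rules, the scalar median is truthful without payments [12]. El-Mhamdi et al. [13] quantify the manipulability of the geometric median in higher dimensions. Their results concern particular rules without payments, whereas our lower bounds concern all deterministic rules with arbitrary payments.

### 2.2 Characterizations of Truthful Mechanisms

The closest precedent for our Lemma 3 is Roberts' theorem [14]. With unrestricted valuations and a finite range of at least three alternatives, truthful rules maximize a weighted sum of valuations plus an offset. Extensions cover domains such as all continuous or all smooth valuations [15], and interval domains under neutrality [16].

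These results do not apply here. Our incentive constraints hold only for convex costs of bounded curvature whose large partial sums have nearly the same minimum point. We therefore give a direct argument. It uses the standard link between truthfulness and convexity [17]. Comparing different agents' integrability conditions is in the spirit of [18], and the differential equations that we obtain are those of John [19].

## 3 Necessary and Sufficient Conditions for Truthful Resilience

### 3.1 Necessary Condition

**Theorem 1.** *If $d\ge2$ and $(f-1)\kappa\ge n-f$, then no truthful mechanism is $(f,r)$-resilient for any finite $r$.*

*Proof.* Suppose that such a mechanism exists. We construct two non-faulty agents, each of whom could side with the faulty agents, and show that no output deters both.

Let $a_1=\frac\epsilon2e_2$, $a_2=-\frac\epsilon2e_2$ and $b=Le_1$. Let $C_k$ be the convex hull of $a_k$ and the closed ball of radius $r$ about $b$. A point of $C_k$ has the form $(1-t)a_k+ty$ with $y$ in that ball. If its norm is at most $r+\epsilon$, then $t\le(r+\epsilon)/(L-r)$. Fix $L$ so large that the second coordinate of any such point is positive for $k=1$ and negative for $k=2$. By compactness,
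$$
\omega:=\min_{\|x\|\le r+\epsilon}\ \max_{k=1,2}\operatorname{dist}(x,C_k)^2>0.
$$
Fix $\eta>0$ with $2\eta(L+r+\epsilon)^2<\omega$. For small $\delta>0$, consider the following profile.

| Agents | Number | Report |
|---|---|---|
| $B$ | $f$ | $\frac\mu2\lVert x-b\rVert^2$ |
| $S$ | $f-1$ | $\frac\mu2\lVert x\rVert^2$ |
| $k=1,2$ | $2$ | $V_k(x)=\delta^k\left(\operatorname{dist}(x,C_k)^2+\eta\lVert x-a_k\rVert^2\right)$ |
| $N$ | $n-2f-1$ | $\delta^3\lVert x-b\rVert^2$ |

The set $H=S\cup N\cup\{1,2\}$ satisfies (A1) for small $\delta$. It satisfies (A2) because $(f-1)\mu\ge(n-f)\gamma$.

A set $T\subseteq H$ with $|T|\ge n-2f$ is not contained in $N$. Divide $Q_T$ by its leading scale, which is $1$, $\delta$ or $\delta^2$. The result is a fixed strongly convex function, minimized at $0$, $a_1$ or $a_2$ respectively, plus convex terms whose gradients at that point tend to zero with $\delta$. So the minimum point of $Q_T$ tends to that point, and $x_H\to0$. For small $\delta$, therefore, $H$ is admissible and the output $\hat x$ satisfies $\|\hat x\|\le r+\epsilon$.

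Now let agent $k$ alone change its report to $Z_k(x)=\delta^k\eta\|x-b\|^2$. The set $B\cup N\cup\{k\}$ is then admissible, since all its costs are minimized at $b$ and $f\mu\ge(n-f)\gamma$. The new output $y_k$ is within $r$ of $b$, so $y_k\in C_k$.

Truthfulness applies to agent $k$ in both profiles. Adding the two inequalities cancels the payments and gives
$$
V_k(\hat x)+Z_k(y_k)\le V_k(y_k)+Z_k(\hat x).
$$
Hence, for both $k=1$ and $k=2$,
$$
\operatorname{dist}(\hat x,C_k)^2\le\eta\left(\|y_k-a_k\|^2+\|\hat x-b\|^2\right)\le2\eta(L+r+\epsilon)^2<\omega .
$$
This contradicts the definition of $\omega$. ∎

### 3.2 Sufficient Condition

We first bound the non-faulty gradients, as in [1, Lemma 4], but without assuming $f\le n/3$.

**Lemma 1.** *If $H$ is admissible, then $\|\nabla Q_i(x_H)\|\le(n-f-1)\mu\epsilon$ for every $i\in H$.*

*Proof.* By (A1) and (A3), $\|\nabla Q_T(x_H)\|\le(n-2f)\mu\epsilon$ for each $T\subset H$ of size $n-2f$. Since $\nabla Q_H(x_H)=0$, the average of these vectors over $T\subseteq H\setminus\{i\}$ equals $-\frac{n-2f}{n-f-1}\nabla Q_i(x_H)$. ∎

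**Theorem 2.** *If $\beta=f\kappa/(n-f)<1$, then there is a truthful $(f,r)$-resilient mechanism with non-negative payments and*
$$
r=\frac{f\kappa\,\epsilon}{1-\beta}.
$$

*Proof.* We combine VCG payments with clipping, a familiar tool in robust estimation [20, 21]. Let $\tau=(n-f)\mu\epsilon/(1-\beta)$.

**Step 1:** Replace each report by $\tilde Q_i(x)=\min_y\{Q_i(y)+\tau\|x-y\|\}$.

**Step 2:** Output a minimum point $X$ of $\sum_i\tilde Q_i$.

**Step 3:** Charge $p_i=\sum_{j\ne i}\tilde Q_j(X)-m_i$, where $m_i=\min_x\sum_{j\ne i}\tilde Q_j(x)$.

Each $\tilde Q_i$ is convex and $\tau$-Lipschitz, and tends to $+\infty$ at infinity. Moreover $\tilde Q_i\le Q_i$, and by convexity equality holds wherever $\|\nabla Q_i\|\le\tau$.

Let $H$ be admissible, and let $z$ minimize the strongly convex function $G=Q_H+\sum_{j\notin H}\tilde Q_j$. Then $\|\nabla Q_H(z)\|\le f\tau$. By (A2),
$$
\|z-x_H\|\le\frac{f\tau}{(n-f)\gamma}=\frac{\beta\tau}{\mu}=r .
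$$
For $i\in H$, Lemma 1 now gives $\|\nabla Q_i(z)\|\le(n-f-1)\mu\epsilon+\beta\tau<\tau$. Thus $\sum_i\tilde Q_i=G$ near $z$. A strict local minimum of a convex function is its unique global minimum, so $X=z$. This proves resilience.

Suppose that $i\in H$ lies and obtains the output $x'$. The lie does not affect $m_i$, and
$$
Q_i(x')+\sum_{j\ne i}\tilde Q_j(x')\ge\sum_j\tilde Q_j(x')\ge\sum_j\tilde Q_j(z)=Q_i(z)+\sum_{j\ne i}\tilde Q_j(z).
$$
This proves truthfulness. ∎

The condition in (1) is equivalent to $\beta<1/2$. In that range, the error in Theorem 2 is less than a quarter of (1).

## 4 The Optimal Error of Truthful Mechanisms

For an output rule $X$, let $r_0$ be the supremum of $\|X(Q)-x_H\|$ over profiles and admissible sets $H$ whose members all report *the same* cost. This quantity does not involve $\epsilon$, and $r_0\le r$ for an $(f,r)$-resilient rule.

**Theorem 3.** *Suppose that $d\ge2$, $n>3f$ and $(n-f-1)\mu>(n-f)\gamma$. Every truthful $(f,r)$-resilient mechanism with $r<\infty$ satisfies*
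$$
r\ \ge\ r_0\ \ge\ \Big(1-\frac1{n-f}\Big)f\kappa\,\epsilon .
$$

Under these hypotheses, no payments make the exhaustive algorithm of [1] truthful, because it has $r_0=0$. Also, no single mechanism is truthful with finite error for every $\epsilon$, because its $r_0$ would be finite and yet exceed every bound. The server must therefore know a bound on $\epsilon$.

The proof has two ingredients. When every agent could be non-faulty, truthfulness forces the server to weigh the reports in fixed proportions. A group of $f$ agents thereby acquires a pull on the output. The incentives of the other agents then force the server to keep honoring that pull, even after the group is exposed as faulty.

### 4.1 Structure of Truthful Mechanisms

For a list of scalars $a$ and a vector $v$, write $a\otimes v=(a_1v,a_2v,\dots)$. Let $\partial_{ik}$ denote the distributional derivative in coordinate $k$ of agent $i$'s parameter.

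**Lemma 2.** *Let $Y$ map an open subset of $(\mathbb R^m)^N$ to $\mathbb R^m$. Suppose that each point has a neighborhood, a product of open balls, on which $Y$ is bounded and is a subgradient of a convex function of each $z_i$ when the other arguments are fixed. Let $a\in(0,\infty)^N$.*

*(a) If $s>0$ and the points $z\pm sa\otimes e_k$ lie in one such neighborhood, then*
$$
Y_k(z-sa\otimes e_k)\le\liminf_{z'\to z}Y_k(z')\le\limsup_{z'\to z}Y_k(z')\le Y_k(z+sa\otimes e_k).
$$

*(b) For every $z$, the map $Y$ is continuous at $z+a\otimes v$ for almost every $v$ for which it is defined. In particular, $Y$ is continuous almost everywhere.*

*(c) We have $\partial_{ik}Y_l=\partial_{il}Y_k$. For every $z$, the field $v\mapsto Y(z+a\otimes v)$ is curl-free as a distribution.*

Say that agent $i$ *reports $(c_i,\theta_i)$* if it reports $\frac{c_i}2\|x\|^2-\langle\theta_i,x\rangle$. A *cover* is a list $H_1,\dots,H_n$ of sets of size $n-f$ with $i\in H_i$. Call $(c,\theta)$ *safe* for the cover if, for every $i$,
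$$
0<c_i<\mu,\qquad \sum_{j\in H_i}c_j>(n-f)\gamma, \tag{2}
$$
and $H_i$ satisfies (A3) with strict inequality. Near a safe profile, truthfulness applies to all $n$ agents. Write $w\cdot\theta=\sum_iw_i\theta_i\in\mathbb R^d$.

**Lemma 3.** *For a mechanism as in Theorem 3, there is a probability vector $w\in\mathbb R^n$ with the following property. For every cover and every $c$ satisfying (2), there are a map $A$ and a null set $E\subset\mathbb R^d$ such that $X=A(w\cdot\theta)$ whenever $(c,\theta)$ is safe and $w\cdot\theta\notin E$.*

The proofs are deferred to Appendices A and B.

### 4.2 Proof of Theorem 3

Let $B$ consist of $f$ agents of largest weight in Lemma 3, and let $H$ be its complement. Their total weights satisfy $w_B\ge f/n$ and $w_H\le(n-f)/n$.

**Step 1: An upper bound on the pull of $B$.** Fix any reports for $B$. Let every agent in $H$ report $(c,cb)$, where $\gamma<c<\mu$, and denote the output by $X(b,c)$. Then $\|X(b,c)-b\|\le r_0$.

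The set $H$ remains admissible when its members' parameters $z_i=(\theta_i,c_i)$ vary slightly and separately. Agent $i$'s cost is $-\langle z_i,Y\rangle$, where $Y=(X,-\frac12\|X\|^2)$. Truthfulness says that $Y$ is a subgradient in $z_i$ of the utility $\langle z_i,Y\rangle-p_i$.

By Lemma 2(c) with $a=(1,\dots,1)$, the restriction of $Y$ to identical reports is curl-free. It is therefore almost everywhere the gradient of a locally Lipschitz function $W(\theta,c)$ on $\mathbb R^d\times(\gamma,\mu)$. Put $u(b,c)=W(cb,c)-\frac c2\|b\|^2$. Almost everywhere,
$$
\nabla_bu=c\,(X-b),\qquad \partial_cu=-\tfrac12\|X-b\|^2. \tag{3}
$$
By continuity, $u(\cdot,c)$ is $cr_0$-Lipschitz for every $c$, and $|u(b,c)-u(b,c')|\le\mu r_0^2/2$. Letting $c'\downarrow\gamma$ gives, for all $b,b',c$,
$$
|u(b,c)-u(b',c)|\le\gamma r_0\|b-b'\|+\mu r_0^2. \tag{4}
$$

**Step 2: Safe profiles.** Choose $\mu'<\mu$ with $(n-f-1)\mu'>(n-f)\gamma$, and choose $0<g<(n-f-1)\mu'\epsilon$. Fix $i_0\in H$. Use the cover with $H_i=H$ for $i\in H$, and $H_j=(H\setminus\{i_0\})\cup\{j\}$ for $j\in B$.

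Let the agents in $H$ report $(c,cb)$ with $\mu'<c<\mu$. Let each $j\in B$ report $(\nu,\theta_j)$ with $\|\theta_j\|\le g$. A set consisting of $j$ and $k$ members of $H$ has minimum point
$$
b+\frac{\theta_j-\nu b}{kc+\nu}.
$$
For $H_j$ we have $k=n-f-1$. A subset of $H_j$ of size $n-2f$ either has minimum point $b$ or has $k=n-2f-1\ge(n-f-1)/2$. In both cases, its minimum point is within $\|\theta_j-\nu b\|/((n-f-1)c)$ of $x_{H_j}$. Thus, for any bounded range of $b$, all these profiles are safe once $\nu>0$ is small enough.

It follows that $w_H>0$. Otherwise, choose the $\theta_j$ so that $w\cdot\theta\notin E$. By Lemma 3, the output would be constant while $b$ ranges over a ball of radius greater than $r_0$, which is impossible.

**Step 3: A lower bound on the pull of $B$.** Fix $\ell>0$. Take $\nu$ small enough for the range $\|b\|\le\ell+2gw_B/(\mu'w_H)$. Let $X^\pm$ and $u^\pm$ be the functions of Step 1 when all agents in $B$ report $(\nu,\pm ge_1)$. Choose $c\in(\mu',\mu)$ such that (3) holds for both signs and almost every $b$. Set $\Delta=2gw_B/(cw_H)$.

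The profiles defining $X^+(b,c)$ and $X^-(b+\Delta e_1,c)$ have the same value of $w\cdot\theta$. By Lemma 3, these outputs agree for almost every $b$ with $\|b\|<\ell$. By (3), the function
$$
b\mapsto u^+(b,c)-u^-(b+\Delta e_1,c)
$$
then has the constant gradient $c\Delta e_1$ on this ball. Compare its values at $\pm\ell e_1$ and apply (4):
$$
4\ell g\,\frac{w_B}{w_H}=2\ell c\Delta\le4\ell\gamma r_0+2\mu r_0^2 .
$$
Letting $\ell\to\infty$ gives $\gamma r_0\ge gw_B/w_H\ge gf/(n-f)$. Finally, let $\mu'\uparrow\mu$ and $g\uparrow(n-f-1)\mu\epsilon$. ∎

## 5 The Scalar Case

For $d=1$, trimming the derivatives is a standard way to tolerate faults [4]. We show that suitable payments also make it truthful. When $n=2f+1$, the rule below is the median rule [12].

**Theorem 4.** *For $d=1$ and $f<n/2$, one mechanism is truthful and $(f,\epsilon)$-resilient for all $\epsilon,\mu,\gamma$ simultaneously.*

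*Proof.* Let $M(x)$ be the sum of the middle $n-2f$ reported derivatives at $x$. This function is continuous and nondecreasing. It is negative far to the left and positive far to the right. Output its smallest zero $\hat x$.

Let $H$ be admissible. The $k$-th smallest retained derivative is at least the $k$-th smallest derivative in $H$. So $M(x)\ge Q_T'(x)$ for some $T\subset H$ of size $n-2f$. By (A3), $M(x)>0$ for $x>x_H+\epsilon$. Symmetrically, $M(x)<0$ for $x<x_H-\epsilon$. This proves resilience.

Fix $i$, and let $v_1(x)\le\dots\le v_{n-1}(x)$ be the other agents' derivatives. Put $P=\sum_{k=f+1}^{n-f-1}v_k$ and charge $p_i=\int_0^{\hat x}P$. As a function of the output, agent $i$'s cost plus payment has derivative $F=Q_i'+P$. Also,
$$
M=\operatorname{median}(P+v_f,\ F,\ P+v_{n-f}).
$$
A lie produces a function $\tilde M$ between $P+v_f$ and $P+v_{n-f}$, with smallest zero $\tilde x$.

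If $\hat x<x<\tilde x$, then $M(x)\ge0>\tilde M(x)\ge(P+v_f)(x)$, which forces $F(x)\ge0$. If $\tilde x<x<\hat x$, then $M(x)<0\le\tilde M(x)\le(P+v_{n-f})(x)$, which forces $F(x)<0$. In either case $\int_{\hat x}^{\tilde x}F\ge0$, so the lie does not help. ∎

## 6 Summary

Approximate redundancy allows non-faulty agents to disagree, and so gives them a reason to lie. In one dimension, payments remove that reason at no loss of accuracy. In higher dimensions, truthfulness lowers the tolerable number of faults to $n/(1+\kappa)$, up to one agent. For fixed $\kappa>1$ and $f/n\to0$, it raises the optimal error from at most $2\epsilon$ to $(1+o(1))f\kappa\epsilon$.

We have not settled the one remaining value of $f$, the optimal error as $\beta\uparrow1$, or the case of randomized mechanisms.

## A Appendix: Proof of Lemma 2

(a) Let $\|Y\|\le M$ on the neighborhood. Move from $z'$ to $z+sa\otimes e_k$ by changing one argument at a time. Argument $i$ changes by $sa_ie_k+z_i-z_i'$. By monotonicity of subgradients, this step lowers $Y_k$ by at most $2M\|z_i-z_i'\|/(sa_i)$. Sum over $i$ and let $z'\to z$ to obtain the upper bound. The lower bound is symmetric.

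(b) The same argument with $z'=z$ shows that $Y_k$ is locally nondecreasing on lines with direction $a\otimes e_k$. By (a), $Y_k$ is continuous wherever its restriction to such a line is continuous. Its discontinuity set is therefore a Borel set that meets each such line in countably many points. Apply Fubini's theorem for each $k$.

(c) For fixed $z_{-i}$, the map $Y$ is almost everywhere a gradient in $z_i$. Integration by parts and Fubini's theorem give $\partial_{ik}Y_l=\partial_{il}Y_k$. Multiply by $a_i$ and sum over $i$. For each test function $\rho$, this shows that
$$
z\mapsto\int\big(Y_l(z+a\otimes v)\,\partial_k\rho(v)-Y_k(z+a\otimes v)\,\partial_l\rho(v)\big)\,dv
$$
vanishes as a distribution. By (b) and dominated convergence it is continuous, so it vanishes everywhere. ∎

## B Appendix: Proof of Lemma 3

Fix a cover. We need slightly more general reports. A *base* is a list $q_i=\frac{c_i}2\|x\|^2+\psi_i$, with $\psi_i\in C_c^\infty$, such that for some $\eta>0$ and all $i$,
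$$
\eta I\preceq\nabla^2q_i\preceq(\mu-\eta)I,\qquad \nabla^2q_{H_i}\succeq((n-f)\gamma+\eta)I .
$$
Let $X(\theta)$ be the output for the reports $q_i-\langle\theta_i,\cdot\rangle$. Call $\theta$ *safe* if every $H_i$ satisfies (A3) strictly. By strong convexity, these conditions survive small changes in $\theta$ and the addition of a small multiple of a fixed test function to any $q_i$.

In Steps 1–3, we fix a base and a nonempty convex open set $\Omega$ of safe points that is invariant under $\theta\mapsto\theta+c\otimes v$. Write $X_\theta(v)=X(\theta+c\otimes v)$. At this profile, $x_{H_1}$ solves
$$
\sum_{j\in H_1}c_j(x-v)=\sum_{j\in H_1}(\theta_j-\nabla\psi_j(x)).
$$
Resilience therefore gives
$$
\|X_\theta(v)-v\|\le K\quad\text{for all }v, \tag{5}
$$
with $K$ uniform over bounded sets of $\theta$.

**Step 1: Every smooth function of the output satisfies John's equations.** We claim that, for smooth $\varphi$,
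$$
\partial_{jl}\partial_{ik}\,\varphi(X)=\partial_{jk}\partial_{il}\,\varphi(X). \tag{6}
$$
The claim is local and $X$ is locally bounded, so we may assume that $\varphi$ has compact support. Subtract $t\varphi$ from agent $i$'s report, and call the output $X^t$. The agent's utility is
$$
U^t=\langle\theta_i,X^t\rangle+t\varphi(X^t)-q_i(X^t)-p_i .
$$
By truthfulness, $U^t$ is locally convex in $(\theta_i,t)$, with subgradient $(X^t,\varphi(X^t))$. For each small $t$, truthfulness likewise makes $X^t$ a subgradient in every $\theta_j$. Thus Lemma 2 applies to $X^t$.

Fix $\theta_{-i}$. For $t>0$, the quotient $(U^t-U^0)/t$ lies between $\varphi(X)$ and $\varphi(X^t)$. As $t\downarrow0$, every limit point of $X^t$ is a subgradient of $U^0$. Hence $X^t\to X$ wherever $U^0$ is differentiable in $\theta_i$, and the quotient converges boundedly to $\varphi(X)$ for almost every $\theta_i$.

Integrate by parts in $\theta_i$, and then integrate over $\theta_{-i}$. This gives
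$$
(X_k^t-X_k)/t\ \longrightarrow\ \partial_{ik}\varphi(X)
$$
as distributions. Since $\partial_{jl}X_k^t=\partial_{jk}X_l^t$ for all small $t$, equation (6) follows. The argument holds in any orthonormal coordinates.

**Step 2: Parallel changes of the reports translate the output map.** Let $e$ be a unit vector, and let $\theta$ and $\theta'=\theta+\lambda\otimes e$ lie in $\Omega$. We claim that, for some real $h$,
$$
X_{\theta'}(v)=X_\theta(v+he)\quad\text{for almost every }v. \tag{7}
$$
Choose coordinates with $e=e_1$, and write $v=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. For a test function $\rho$, put
$$
I_\rho(\theta)=\int\varphi(X_\theta(v))\rho(v)\,dv.
$$
This function is continuous by Lemma 2(b), and it satisfies the equations in (6). Since $I_{\partial_l\rho}=-\sum_jc_j\partial_{jl}I_\rho$, we get $\partial_{i1}I_{\partial_l\rho}=\partial_{il}I_{\partial_1\rho}$. Consequently, if $I_{\partial_1\rho}$ is constant near the segment $[\theta,\theta']$, then
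$$
I_{\partial_l\rho}(\theta')=I_{\partial_l\rho}(\theta). \tag{8}
$$
Take $\rho=\zeta(s)\chi(y)$, where $\zeta=1$ on a sufficiently long interval about $0$. We use two choices of $\varphi$.

*First*, let $\varphi$ have compact support. By (5), $\varphi(X_\theta(v))$ vanishes outside a bounded set of $v$, uniformly near the segment. So $I_{\partial_1\rho}=0$. On that bounded set, $\partial_2\chi$ can equal any prescribed smooth function of $y$; here we use $d\ge2$. Thus (8) gives
$$
\int\varphi(X_{\theta'}(s,y))\,ds=\int\varphi(X_\theta(s,y))\,ds
$$
for almost every $y$. Apply this to a countable dense family of $\varphi$. For almost every $y$, the curves $X_{\theta'}(\cdot,y)$ and $X_\theta(\cdot,y)$ then push Lebesgue measure forward to the same locally finite measure $\pi_y$.

The first coordinates of these curves are nondecreasing and tend to $\pm\infty$. For either curve, define the crossing time $t(\alpha)=\sup\{s:X_1\le\alpha\}$. Then $t(\alpha')-t(\alpha)=\pi_y\{\alpha<x_1\le\alpha'\}$ for $\alpha<\alpha'$. The two curves' crossing times therefore differ by a number $h(y)$ independent of $\alpha$. Hence
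$$
X_{\theta',1}(s,y)=X_{\theta,1}(s+h(y),y)\quad\text{for almost every }s.
$$

*Second*, let $\varphi(x)=\phi(x_1)$, where $\phi$ is smooth and nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. On the support of $\zeta'$, (5) shows that $\varphi(X_\theta)$ depends only on the sign of $s$. So $I_{\partial_1\rho}$ is constant near the segment. Also,
$$
\int\big(\varphi(X_{\theta'}(s,y))-\varphi(X_\theta(s,y))\big)\,ds=h(y).
$$
Now (8) says that $\int h\,\partial_l\chi=0$ for all $\chi$ and all $l\ge2$. Thus $h$ is almost everywhere constant. If $\lambda$ is small and non-negative, monotonicity also gives $h\ge0$.

It remains to treat the other coordinates. The field $Z(v)=X_{\theta'}(v)-X_\theta(v+he_1)$ is curl-free by Lemma 2(c), and $Z_1=0$ almost everywhere. So $\partial_1Z=0$, and $Z$ depends only on $y$. The measure $\pi_y$ is therefore invariant under translation by $Z(y)$, which is perpendicular to $e_1$. By (5), this nonzero measure is supported within distance $K$ of a line parallel to $e_1$. Hence $Z(y)=0$, which proves (7).

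**Step 3: The translation is a weighted sum.** Fix $\theta^0\in\Omega$ and let $A=X_{\theta^0}$. Any two points of $\Omega$ are joined by finitely many moves of the kind in Step 2. So $X_\theta=A(\cdot+\sigma(\theta))$ almost everywhere, for some vector $\sigma(\theta)$. This vector is unique by (5). A move by $\lambda\otimes e$ changes $\sigma$ by a multiple of $e$.

Near any $\bar\theta\in\Omega$, write $\theta=\bar\theta+\sum_k\lambda^k\otimes e_k$. Moves along the coordinate directions show that $\sigma_k(\theta)-\sigma_k(\bar\theta)=s_k(\lambda^k)$ for some functions $s_k$ with $s_k(0)=0$. For $l\ne k$, a move by $\lambda\otimes(e_k+e_l)$ from a point with $\lambda^l=0$ gives
$$
s_k(\lambda^k+\lambda)-s_k(\lambda^k)=s_l(\lambda).
$$
Thus the $s_k$ coincide and are additive near zero. They are also nondecreasing, so they are linear with non-negative coefficients. Since $\Omega$ is connected, $\sigma(\theta)=w\cdot\theta+\text{const}$ throughout $\Omega$, with $w\ge0$. We have $w\ne0$ because $\sigma(\theta+c\otimes v)=\sigma(\theta)+v$.

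By Fubini's theorem, $X=A\circ\sigma$ almost everywhere. In fact, equality holds whenever $A$ is continuous at $\sigma(\theta)$. To see this, use Lemma 2(a) to bound $X_k(\theta)$ above by $\liminf X_k(\theta')$ as $\theta'\to\theta+sc\otimes e_k$. Take $\theta'$ in the set where equality holds, and let $s\downarrow0$. This gives $X_k(\theta)\le A_k(\sigma(\theta))$, and the reverse inequality is symmetric.

The discontinuities of $A$ form a null set by Lemma 2(b). After an affine change in the argument of $A$, we may assume that $\sum_iw_i=1$ and that the constant is zero.

These normalized weights are determined by the restriction of $X$ to any connected open set on which $X$ is not almost everywhere constant. Indeed, the kernels of two distinct maps $\theta\mapsto w\cdot\theta$ span the whole parameter space. If both represented $X$, all its distributional derivatives would vanish.

**Step 4: The weights do not depend on the curvatures or the cover.** For a quadratic base $c$ satisfying (2), the minimum point of a partial sum is $\sum_T\theta_j/\sum_Tc_j$. The set of all safe $\theta$ is therefore convex, open and invariant under adding $c\otimes v$, and it contains $0$. Step 3 supplies weights $w(c)$ on this set.

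Fix $c$ and $i$, and put $R=r+1$. Choose $\psi\in C_c^\infty$ equal to $\frac12\|x\|^2$ for $\|x\|\le3R$. We compare three bases:

- the quadratic base $c$;
- the quadratic base $c'$ obtained by adding $\delta$ to $c_i$;
- the base $q$ obtained from $c$ by adding $\delta\psi$ to agent $i$'s cost.

Consider $\theta=c\otimes v+\xi$ with $\|\xi\|<\eta'$. Take $\eta'$ and $|\delta|$ small. Under the bases $c$ and $q$, all nonempty partial sums are then minimized within $\min(1,\epsilon/3)$ of $v$, for every $v$. The same holds under $c'$ when $\|v\|<2R$. These profiles are safe, and their outputs are within $R$ of $v$. In particular, Step 3 applies to $q$ on this tube and supplies weights $w(q)$.

When $\|v\|<2R$, the outputs for $q$ and $c'$ both lie in the region where agent $i$'s two costs coincide. Each report is a possible lie for the other, so truthfulness makes the two utilities equal. Their gradients in $\theta_i$, which are the outputs, agree almost everywhere. The outputs are not almost everywhere constant, since they stay within $R$ of $v$. Hence $w(q)=w(c')$.

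Repeat this comparison for $q$ and $c$, with $v$ in a ball of radius $2R$ far from the support of $\psi$. It gives $w(q)=w(c)$.

Thus $w(c)$ is locally constant along each coordinate direction, and so is constant on the convex open set defined by (2). Finally, for $\gamma<c_0<\mu$, a thin tube about $\{(c_0,\dots,c_0)\otimes v\}$ is safe for every cover. Uniqueness of the weights on that tube shows that $w$ does not depend on the cover. ∎
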